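# Regression on Strategic Labels: Guaranteed Convergence of Best Responses and the Optimal Price of Anarchy

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the sources of training labels care about the predictions made for them, a regression algorithm induces a game. For $\ell_p$ regression with $p>1$ and a smooth convex regularizer, this game has a unique pure equilibrium outcome [HS20]. It has remained open whether best responses converge to that outcome and whether it can be computed efficiently. The accuracy lost to manipulation is also unknown. For squared error on $n$ points, the best approximation ratio of a deterministic strategyproof rule was only known to lie between $2$ and $n$ [CPPS18].

We prove that best responses converge from every starting point, in any order that lets each agent move infinitely often. Their limit solves an explicit convex program. We then determine the cost of manipulation exactly. With $k$ parameters and $q$-th power error, the best price of anarchy and the best deterministic strategyproof ratio both equal $(k+1)^{q-1}$, independently of $n$.

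## 1 Introduction

Regression models are often trained on labels supplied by parties with a stake in the predictions, such as stores that report demand to a central forecaster [DFP10]. Let $X\in\mathbb R^{n\times k}$ have rank $k$ and nonzero rows $x_1,\dots,x_n$. An intercept counts as one of the $k$ coordinates. Let $V=\{X\beta:\beta\in\mathbb R^k\}$ be the set of prediction vectors. Given reported labels $z\in[0,1]^n$, the learner outputs

$$u(z)=\arg\min_{u\in V}\ \sum_{i=1}^n\ell_i(z_i,u_i)+R(u).\tag{1}$$

The features are public. Agent $i$ privately knows a label $y_i\in[0,1]$, and chooses $z_i$ to bring $u_i(z)$ close to $y_i$.

The case of a constant model is well understood. Medians are strategyproof [Mou80], and their ratio of $2^{q-1}$ for $q$-th power error is optimal among deterministic strategyproof rules [FSY17]. The average is manipulable, but its equilibrium outcome is a generalized median [RT05], which best responses approach [YK13].

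For general features, one line of work designs strategyproof rules [PP04, DFP10, CPPS18]. Chen, Podimata, Procaccia and Shah [CPPS18] showed that least absolute deviations approximates the optimal squared error within a factor $n$, and that no strategyproof rule guarantees a factor below $2$. They left this gap open.

A second line studies the manipulable rules used in practice. Hossain and Shah [HS20] considered *$(p,R)$-regression*, where $\ell_i(z,s)=|z-s|^p$ with $p>1$ and $R$ is convex and differentiable. They proved that pure equilibria exist and share one outcome, and that the price of anarchy can be unbounded. They asked whether the outcome can be computed efficiently. They also showed that best responses need not terminate, even for least squares, which left open whether they converge in the limit.

Two questions thus remain. *Do the agents always reach equilibrium? And how accurate can the learner make that equilibrium?*

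### 1.1 Our Contribution

We settle both questions. **Best responses converge for every $(p,R)$-regression, from every initialization and in every fair order (Theorem 2).** Their limit solves a convex program (Theorem 1). If $R$ is minimized at zero, polynomially many rounds suffice, whatever the features (Theorem 3).

**The optimal price of anarchy and the optimal deterministic strategyproof ratio are both $(k+1)^{q-1}$ (Theorems 4 and 5).** For squared error with $d$ covariates and an intercept, this is $d+2$.

| | constant model | regression, earlier work | **this paper** |
|---|---|---|---|
| equilibrium outcome | generalized median [RT05] | exists, unique [HS20] | **convex program** |
| best responses | converge [YK13] | need not terminate [HS20] | **converge** |
| best strategyproof ratio | $2$ [FSY17] | in $[2,n]$ [CPPS18] | **$k+1$** |
| price of anarchy | | can be unbounded [HS20] | **$k+1$ for the best rule** |

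*Table 1. Ratios are for squared error, in the worst case over features.*

Our proofs use the change of density of Lewis [Lew78], exact regularization of linear programs in the spirit of [MM79], and Maskin's monotonicity argument [Mas99]. We prove what we need from each. For least squares, our potential reduces to the known quadratic potential of games with symmetric linear best responses [BKD14].

The constant $k+1$ also appears in volume sampling [DW17]. That method interpolates $k$ random points chosen without seeing the labels, so it gives a randomized strategyproof rule whose guarantee holds in expectation. Related constants occur in column subset selection [DWZZR19]. Our rules are deterministic.

## 2 Solution Concept

Agent $i$ has a *single-peaked* preference over $u_i$: it strictly prefers $s'$ to $s$ whenever $s<s'\le y_i$ or $s>s'\ge y_i$. Its report lies in an interval $Z_i=[\alpha_i,\omega_i]\subseteq[0,1]$. A *strategic* agent has $Z_i=[0,1]$ and an *honest* agent has $Z_i=\{y_i\}$. The learner does not know who is honest. Lemmas 1 and 2 and Theorem 1 hold for arbitrary intervals.

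Write $Z=\prod_iZ_i$. An *equilibrium* is a profile $z\in Z$ at which no agent can obtain a prediction it strictly prefers by changing its own report.

**Assumption 1.** Each *pull* $g_i(z,s)=-\partial\ell_i(z,s)/\partial s$ is continuous, strictly increasing in $z$ and strictly decreasing in $s$. The function $R$ is convex and differentiable on $V$. The minimum in (1) is attained for every $z\in[0,1]^n$.

Every $(p,R)$-regression satisfies this assumption. The minimizer $u=u(z)$ is unique and obeys

$$\sum_i g_i(z_i,u_i)\,v_i=\langle\nabla R(u),v\rangle\qquad\text{for all }v\in V.\tag{2}$$

**Definition 1.** Agent $i$ is *satisfied* at $z$ if one of the following holds:

1. $u_i(z)=y_i$;
2. $u_i(z)<y_i$ and $z_i=\omega_i$;
3. $u_i(z)>y_i$ and $z_i=\alpha_i$.

This is the coordinatewise form of a variational inequality on a box, in the terminology of [DGSZ23].

**Lemma 1** (proof in Appendix C). *The map $u(\cdot)$ is continuous, and $u_i$ is strictly increasing in $z_i$. Given the other reports, agent $i$ has a unique best response, which is the unique report that makes it satisfied.*

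For $q\ge1$, we measure accuracy against the true labels by

$$\mathrm{cost}(u,y)=\sum_i|y_i-u_i|^q,\qquad \mathrm{opt}(y)=\min_{v\in V}\mathrm{cost}(v,y).$$

The *price of anarchy* of a rule is the least $\rho$ such that $\mathrm{cost}\le\rho\cdot\mathrm{opt}$ for all labels and all equilibria, when all agents are strategic.

A rule is *strategyproof* if the true label is a best report for every single-peaked preference and all reports of the others. We call it *group strategyproof* if, whenever a joint misreport changes the outcome, some agent who lied is strictly worse off.

## 3 Best Responses: High-Level Description

We study the following process.

> **Dynamics 1 (best responses).**
> 1. Start from any $z^0\in Z$.
> 2. At each time $t$, select a strategic agent $i_t$.
> 3. Obtain $z^{t+1}$ from $z^t$ by replacing the report of $i_t$ with its best response.

The order is *fair* if every strategic agent is selected infinitely often. It proceeds in *rounds* if it splits into blocks in which each strategic agent moves exactly once. Different rounds may use different orders.

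Each step satisfies one agent, but it moves other predictions too, in directions that depend on the features. Agents who were satisfied may therefore become unsatisfied. To control this interaction, we merge all the agents into a single opponent of the learner.

## 4 A Min-Max Argument of Convergence

Subtract from the training objective the loss that the predictions $y$ would incur on the reports:

$$L(u,z)=R(u)+\sum_i\big[\ell_i(z_i,u_i)-\ell_i(z_i,y_i)\big]=R(u)+\sum_i\int_{u_i}^{y_i}g_i(z_i,s)\,ds.$$

The subtracted term does not involve $u$, so $u(z)$ minimizes the strictly convex function $L(\cdot,z)$.

The $i$-th integral is strictly increasing in $z_i$ if $u_i<y_i$, strictly decreasing if $u_i>y_i$, and zero if $u_i=y_i$. Hence, with $u(z)$ held fixed,

$$i\text{ is satisfied at }z\iff z_i\text{ maximizes }\zeta\mapsto L\big(u(z),(\zeta,z_{-i})\big)\text{ on }Z_i.\tag{3}$$

Define $D(z)=\min_{u\in V}L(u,z)$, which is continuous by Lemma 1, and

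$$P(u)=\max_{z\in Z}L(u,z)=R(u)+\sum_i\max_{\zeta\in\{\alpha_i,\omega_i\}}\big[\ell_i(\zeta,u_i)-\ell_i(\zeta,y_i)\big].\tag{4}$$

The function $P$ is strictly convex.

**Lemma 2.** *If $z'$ arises from $z$ by one best response, then*

$$D(z')\ge L(u(z'),z)\ge D(z).$$

*The second inequality is strict if $z'\ne z$.*

*Proof.* The first inequality is (3) at $z'$. The second is the definition of $D$. If $z'\neq z$, then $u(z')\ne u(z)$ by Lemma 1, and $u(z)$ is the only minimizer of $L(\cdot,z)$. ∎

Dynamics 1 is therefore exact coordinate ascent on $D$. This alone does not give convergence, since $D$ need not be concave and coordinate ascent can then cycle [Pow73]. We will also use the fact that freezing any set of agents leaves a game with a unique equilibrium outcome.

## 5 Detailed Description of the Optimal Rules and Main Results

### 5.1 The Optimal Rules: Detailed Description

Fix $q\ge1$. There is an invertible matrix $B$ such that the vectors $a_i=Bx_i$ satisfy

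$$\sum_i\|a_i\|^{q-2}a_ia_i^\top=I_k,\tag{5}$$

where $\|\cdot\|$ is the Euclidean norm ([Lew78]; see Lemma 4). Put

$$w_i=\|a_i\|^{q-1},\qquad W_y(u)=\sum_iw_i|y_i-u_i|.$$

The weights depend only on the features. For $q=2$, they are the square roots of the leverage scores.

**The direct rule** $f(y)$ returns the minimizer of $W_y$ over $V$ that has least Euclidean norm.

The direct rule can have bad equilibria. For instance, any unanimous report is an equilibrium of the median of three agents. We remove them by giving every agent some influence.

**The smoothed rule** with parameters $\eta,\delta>0$ is (1) with $R=0$ and

$$\ell_i(z,s)=w_i\sqrt{\delta^2+\big(z+\eta(2z-1)-s\big)^2}.\tag{6}$$

It satisfies Assumption 1.

### 5.2 Our Main Theorems

**Theorem 1.** *Under Assumption 1, equilibria exist and are exactly the maximizers of $D$ on $Z$. They all have the same outcome $u^\star$, the unique minimizer of $P$ on $V$. Moreover, $\max_Z D=P(u^\star)$.*

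For squared loss, (4) equals, up to a constant,

$$R(u)+\sum_{i\text{ honest}}(u_i-y_i)^2+\sum_{i\text{ strategic}}\Big(|u_i-y_i|+\big(u_i-\tfrac12\big)^2\Big).$$

For least squares and ridge regression with rational data, minimizing this is a convex quadratic program. So $u^\star$ can be computed exactly in polynomial time [KTK79].

**Theorem 2.** *Under Assumption 1, for every initialization and every fair order, $u(z^t)\to u^\star$ and every limit point of $(z^t)$ is an equilibrium. If $y$ avoids a finite union of hyperplanes determined by $X$, the reports $z^t$ converge as well.*

**Theorem 3.** *Fix $p>1$ and consider $(p,R)$-regression with $R$ minimized at $0$. For $\varepsilon\in(0,1)$, we have $\|u(z^t)-u^\star\|\le\varepsilon$ at all times after $\mathrm{poly}(n,1/\varepsilon)$ rounds. The polynomial depends only on $p$. For $p=2$, $O(n^2/\varepsilon^2)$ rounds suffice, and the dependence on $\varepsilon$ is optimal.*

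**Theorem 4.** *For every $X$ and $q\ge1$, the following hold.*

*(a) The direct rule is group strategyproof, and $\mathrm{cost}(f(y),y)\le(k+1)^{q-1}\mathrm{opt}(y)$ for all $y\in\mathbb R^n$.*

*(b) For every $\varepsilon>0$, there are $\eta,\delta$ for which the smoothed rule has price of anarchy at most $(k+1)^{q-1}$. With any set of honest agents, the same rule satisfies*
$$\mathrm{cost}(u^\star,y)\le(k+1)^{q-1}\mathrm{opt}(y)+\varepsilon.$$

*(c) Let $q=2$, $\varepsilon\in(0,1)$ and $\eta=\delta=\varepsilon/(16n)$. With any set of honest agents and any initialization, at all times after $\mathrm{poly}(n,1/\varepsilon)$ rounds the smoothed rule satisfies*
$$\mathrm{cost}(u(z^t),y)\le\mathrm{opt}(y)+\Big(\sqrt{k\,\mathrm{opt}(y)}+\varepsilon\Big)^2.$$

**Theorem 5.** *For every $k\ge1$, $q\ge1$ and $\theta<1$, there is a rank-$k$ matrix $X$, with a column of ones, for which the following hold. Call an outcome bad for $y$ if $\mathrm{opt}(y)>0$ and its cost is at least $\theta(k+1)^{q-1}\mathrm{opt}(y)$.*

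*(a) Let all agents be strategic and minimize $|u_i-y_i|$. Consider any deterministic rule, with arbitrary message sets, that has an equilibrium for every $y\in[0,1]^n$. For some such $y$, it has an equilibrium whose outcome is bad.*

*(b) Every deterministic strategyproof rule returns a bad outcome for some $y\in[0,1]^n$.*

*For $q=2$, one may take $\theta=1$ and $n\le k+4$.*

Theorem 5 assumes no continuity, measurability or anonymity.

### 5.3 Sketch of the Proofs

1. By (3), equilibria correspond to saddle points of $L$. Weak duality then gives Theorem 1.
2. At a limit point of the dynamics, freeze the unsatisfied agents. Until one of them moves, the others can barely change the outcome. That next move therefore raises $D$ by a fixed amount, which cannot happen infinitely often. This gives Theorem 2.
3. The movement of the predictions during a round bounds the duality gap. The increase in $D$ bounds that movement. Together these give Theorem 3.
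4. Theorem 4 rests on a scalar inequality whose right side sums to zero, by (5) and the optimality condition for $W_y$.
5. For Theorem 5, we take $k+1$ groups whose predictions obey one linear constraint. The optimum spreads the error over all groups. We show that incentives sometimes put all of it on one group. For strategyproof rules, this follows by counting over a lattice of label vectors.

# Appendix

## A Discussion of the Assumptions

The three examples below use the constant model, so $k=1$ and $x_i=1$. We write $s$ for the common prediction.

**Differentiability of $R$ is needed.** Take two agents with label $1$, squared loss and $R=3|s|$. The outcome is $\max\{0,(z_1+z_2)/2-3/4\}$. Both $(0,0)$ and $(1,1)$ are equilibria, and their outcomes differ.

**Simultaneous best responses can cycle.** Under the average, two agents with label $1/2$ alternate between the profiles $(0,0)$ and $(1,1)$.

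**The additive term in Theorem 4(b) is needed.** Suppose a rule satisfying Assumption 1 has a finite multiplicative guarantee for every honest set. It must output $1/2$ when everyone reports $1/2$. Let $n-1$ honest agents have label $1/2$, and let one strategic agent have label $1/2+\tau$. For small $\tau>0$, that agent obtains its label exactly, by Lemma 1. The cost is $(n-1)\tau^q$, while $\mathrm{opt}\le\tau^q$.

## B A Four-Point Example of Slow Convergence

This example proves the last claim of Theorem 3. Use least squares, with $R=0$, and let $0<h\le1/4$. Agents 1 and 2 are strategic, with features $(1,h)$ and $(1,-h)$. Agents 3 and 4 are honest, with features $(1,1)$ and $(1,-1)$. All labels are $1/2$, so every coordinate of $u^\star$ is $1/2$.

Put $\zeta_i=z_i-1/2$. The fitted line has intercept $1/2+(\zeta_1+\zeta_2)/4$ and slope $h(\zeta_1-\zeta_2)/(2+2h^2)$. The best responses are $\zeta_1\leftarrow-\tau\zeta_2$ and $\zeta_2\leftarrow-\tau\zeta_1$, where

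$$\tau=\frac{1-h^2}{1+3h^2}\ge1-4h^2.$$

Start from $\zeta_2=1/2$ and alternate, with agent 1 first. After $r$ rounds, $|\zeta_1-\zeta_2|\ge\tau^{2r}\ge1-8rh^2$. So for $1\le r\le1/(16h^2)$,

$$\|u-u^\star\|\ge\frac{h\,|\zeta_1-\zeta_2|}{\sqrt{2+2h^2}}\ge\frac h4.$$

Taking $h=5\varepsilon$ shows that $\Omega(\varepsilon^{-2})$ rounds can be necessary.

## C Proof of Lemma 1

*Continuity.* Take a sphere in $V$ centered at $u(z)$. The function $L(\cdot,z)$ is strictly larger on the sphere than at its center. Since $L$ is continuous and the sphere is compact, the same holds for $L(\cdot,z')$ when $z'$ is close to $z$. Convexity then places $u(z')$ inside the sphere.

*Monotonicity.* Let $z'$ differ from $z$ only in that $z_i'>z_i$. Write $u=u(z)$ and $u'=u(z')$. If $u=u'$, then (2) gives

$$\big(g_i(z'_i,u_i)-g_i(z_i,u_i)\big)v_i=0\qquad\text{for all }v\in V.$$

This is impossible because $x_i\ne0$. Hence $u\neq u'$, so $L(u',z)>L(u,z)$ and $L(u,z')>L(u',z')$. Adding these inequalities gives

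$$\int_{u_i}^{u_i'}\big(g_i(z_i',s)-g_i(z_i,s)\big)\,ds>0.$$

The integrand is positive, so $u_i'>u_i$.

*Best responses.* The predictions available to agent $i$ thus form a compact interval, and each arises from exactly one report. The agent's unique favorite is the point of this interval nearest to $y_i$. Definition 1 describes exactly the report that attains it. ∎

## D Proof of Theorems 1 and 2

### D.1 Proof of Theorem 1

The continuous function $D$ has a maximizer on $Z$. By Lemma 2, every maximizer is an equilibrium.

Conversely, let $z$ be an equilibrium. The function $L$ is separable in the reports, so (3) gives

$$P(u(z))=L(u(z),z)=D(z).$$

For all $u\in V$ and $z'\in Z$, we have $D(z')\le L(u,z')\le P(u)$. Hence $z$ maximizes $D$ and $u(z)$ minimizes $P$. This minimizer is unique by strict convexity. ∎

### D.2 Proof of Theorem 2

By Lemma 2, $D(z^t)$ increases to a finite limit $D_\infty$. Define the continuous functions

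$$\Delta_j(z)=\max_{\zeta\in Z_j}D(\zeta,z_{-j})-D(z).$$

By Lemmas 1 and 2, the maximum is attained exactly at the best response. So $\Delta_j(z)>0$ if and only if $j$ is unsatisfied at $z$. Also,

$$\Delta_{i_t}(z^t)=D(z^{t+1})-D(z^t)\to0.\tag{7}$$

Let $z^{t_m}\to\bar z$, and suppose that the set $U$ of agents unsatisfied at $\bar z$ is nonempty. Honest agents are always satisfied, so $U$ consists of strategic agents.

By fairness, there is a first time $s_m\ge t_m$ at which an agent of $U$ is selected. Pass to a subsequence along which this is always the same agent $j$ and $z^{s_m}$ converges to some $\hat z$. The reports of $U$ agree at times $t_m$ and $s_m$. Therefore

$$\hat z_i=\bar z_i\quad(i\in U),\qquad D(\hat z)=D(\bar z)=D_\infty.$$

Consider the restricted game in which $Z_i$ is replaced by $\{\bar z_i\}$ for each $i\in U$. It has the same function $D$. All agents are satisfied at $\bar z$ in this game, so $\bar z$ maximizes $D$ there by Theorem 1. The profile $\hat z$ is feasible and has the same value, so it is a maximizer too. Theorem 1 now gives $u(\hat z)=u(\bar z)$.

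Agent $j$ thus has the same report and the same prediction at $\hat z$ as at $\bar z$. It is therefore unsatisfied at $\hat z$ in the original game. Then $\Delta_j(z^{s_m})\to\Delta_j(\hat z)>0$, contradicting (7).

So every limit point is an equilibrium. Compactness of $Z$ and continuity of $u(\cdot)$ give $u(z^t)\to u^\star$.

Finally, suppose that $z\ne z'$ are both equilibria. They agree outside $S=\{i:u^\star_i=y_i\}$, so (2) gives

$$\sum_{i\in S}\big(g_i(z_i,y_i)-g_i(z_i',y_i)\big)x_i=0.$$

Some coefficient is nonzero, so $(x_i)_{i\in S}$ is linearly dependent. Since $y$ agrees on $S$ with a vector of $V$, it lies in a proper subspace determined by $X$ and $S$. Outside these finitely many subspaces the equilibrium is unique, and $z^t$ converges to it. ∎

## E Proof of Theorem 3

We prove a weighted statement, which will also serve for Theorem 4(c).

**Lemma 3.** *Suppose Assumption 1 holds and a bounded interval $I\supseteq[0,1]$ contains every $u_i(z)$. Suppose there are $\sigma\ge2$, $\kappa,\Lambda>0$ and $b_i\in(0,1]$ such that, for $\zeta\in[0,1]$ and $s,s'\in I$,*

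$$|g_i(\zeta,s)-g_i(\zeta,s')|\ge b_i\kappa\sigma|s-s'|^{\sigma-1},\qquad g_i(1,s)-g_i(0,s)\le b_i\Lambda.$$

*Write $\|v\|_b^\sigma=\sum_ib_i|v_i|^\sigma$. Then $\|u(z^t)-u^\star\|_b\le\varepsilon$ at all times after round $N$, provided*

$$N\ge\Big(\frac{2\Lambda}{\kappa}\Big)^{\sigma}\Big(\frac{n^2}{\varepsilon^\sigma}\Big)^{\sigma-1}+\log_2\Big(1+\frac{\Lambda n|I|}{\kappa\varepsilon^\sigma}\Big).\tag{8}$$

*Proof.* Let $u=u(z)$ and $v\in V\cap I^n$. Convexity of $R$ and (2) give

$$L(v,z)-D(z)\ge\sum_i\int_{u_i}^{v_i}\big(g_i(z_i,u_i)-g_i(z_i,s)\big)\,ds\ge\kappa\|v-u\|_b^\sigma.\tag{9}$$

Put $E(z)=P(u^\star)-D(z)$, which is nonincreasing along the dynamics. Taking $v=u^\star$ in (9) gives $\kappa\|u(z)-u^\star\|_b^\sigma\le E(z)$. So it suffices to reach $E\le e:=\kappa\varepsilon^\sigma$.

Define

$$G_i(\zeta,a)=\max_{\zeta'\in Z_i}\int_a^{y_i}\big(g_i(\zeta',s)-g_i(\zeta,s)\big)\,ds.$$

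This function is $b_i\Lambda$-Lipschitz in $a\in I$ and vanishes at $a=y_i$. Moreover,

$$E(z)\le P(u(z))-D(z)=\sum_iG_i(z_i,u_i(z)).$$

Let $E_r$ be the value of $E$ after round $r$. The last display gives $E_0\le\Lambda n|I|$.

By (3), the $i$-th term vanishes just after agent $i$ moves, and that agent's report then stays fixed for the rest of the round. For honest agents the term is always zero. Writing $u^t=u(z^t)$ and summing over the at most $n$ steps of round $r$, we obtain

$$E_r\le\Lambda\sum_t\sum_ib_i|u_i^{t+1}-u_i^t|\le\Lambda\,n^{2(1-1/\sigma)}\Big(\sum_t\|u^{t+1}-u^t\|_b^\sigma\Big)^{1/\sigma}.$$

The second step is Hölder's inequality. By Lemma 2 and (9),

$$\kappa\|u^{t+1}-u^t\|_b^\sigma\le D(z^{t+1})-D(z^t).$$

Hence

$$E_r^\sigma\le K(E_{r-1}-E_r),\qquad K=\Lambda^\sigma n^{2(\sigma-1)}/\kappa.$$

Suppose $E_N>e$. Fewer than $\log_2(E_0/e)$ of the first $N$ rounds have $E_{r-1}>2E_r$. In each of the others,

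$$E_r^{1-\sigma}-E_{r-1}^{1-\sigma}\ge(\sigma-1)\frac{E_{r-1}-E_r}{E_{r-1}^\sigma}\ge\frac1{2^\sigma K}.$$

So there are fewer than $2^\sigma Ke^{1-\sigma}$ of those. Adding the two counts contradicts (8). ∎

*Proof of Theorem 3.* Since $R$ is minimized at $0$, comparing $u(z)$ with $0$ gives $\sum_i|z_i-u_i(z)|^p\le n$. Put $M=1+n^{1/p}$. We may take $I=[1-M,M]$, and then $|\zeta-s|\le M$ for $\zeta\in[0,1]$ and $s\in I$.

The pull is $g_i(\zeta,s)=p\,\mathrm{sgn}(\zeta-s)|\zeta-s|^{p-1}$. It meets the hypotheses of Lemma 3 with $b_i=1$ and these constants:

| | $\sigma$ | $\kappa$ | $\Lambda$ |
|---|---|---|---|
| $p\ge2$ | $p$ | $2^{2-p}$ | $p(p-1)M^{p-2}$ |
| $1<p\le2$ | $2$ | $p(p-1)M^{p-2}/2$ | $2^{2-p}p$ |

Since $\|v\|\le\sqrt n\,\|v\|_b$, the polynomial bound follows from (8).

For $p=2$, the two norms coincide, $\kappa=1$ and $\Lambda=2$. The bound becomes $16n^2/\varepsilon^2+O(\log(2n/\varepsilon))$. Appendix B gives the matching dependence on $\varepsilon$. ∎

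## F Proof of Theorem 4

### F.1 Helpful Definitions and Lemmas

**Lemma 4** ([Lew78]). *An invertible matrix $B$ satisfying (5) exists.*

*Proof.* Maximize $\log|\det B|-\frac1q\sum_i\|Bx_i\|^q$ over invertible matrices. A maximizer exists because the $x_i$ span $\mathbb R^k$. Replace $B$ by $(I_k+tE)B$ and differentiate at $t=0$. This gives

$$\mathrm{tr}\,E=\sum_i\|a_i\|^{q-2}a_i^\top Ea_i$$

for every matrix $E$, which is (5). ∎

For $r\in\mathbb R^n$, let

$$S(r)=\{s\in[-1,1]^n:s_ir_i=|r_i|\text{ for all }i\}.$$

By the subgradient condition, $u\in V$ minimizes $W_y$ if and only if

$$\sum_iw_is_ix_i=0\quad\text{for some }s\in S(y-u).\tag{10}$$

**Lemma 5.** *There is $\gamma>0$, depending only on $X$ and $w$, with the following property. If $y\in\mathbb R^n$, $u\in V$, and some $s\in S(y-u)$ has $\|\sum_iw_is_ix_i\|\le\gamma$, then $u$ minimizes $W_y$.*

*Proof.* The compact set $\{\sum_iw_is_ix_i:s\in S(r)\}$ depends only on the sign pattern of $r$. So there are finitely many such sets. Choose $\gamma$ smaller than the distance from the origin to each set that does not contain the origin, and apply (10). ∎

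**Lemma 6.** *Let $\mu=(q-1)/(k+1)$. If $s,t\in[-1,1]$ and $\rho\in\mathbb R$ satisfy $s\rho=|\rho|$, then*

$$\Big(\frac{k}{k+1}\Big)^{q-1}|\rho|^q-k^{q-1}|\rho-t|^q\le(q-2\mu)\,st+\mu(1-kt^2).\tag{11}$$

*Proof.* If $\rho\ne0$, then $s=\pm1$. If $\rho=0$, it suffices to check $s=\pm1$, because the right side is affine in $s$. Negating $\rho$, $s$ and $t$ preserves (11). So we may assume $s=1$ and $\rho\ge0$.

*Case $t\ge0$.* By convexity,

$$\rho^q\le(t+|\rho-t|)^q\le\Big(\frac{k+1}{k}\Big)^{q-1}t^q+(k+1)^{q-1}|\rho-t|^q.$$

So the left side of (11) is at most $t^q$. The function $(q-2\mu)t+\mu(1-kt^2)-t^q$ is concave. It equals $\mu\ge0$ at $t=0$ and vanishes at $t=1$. It is therefore nonnegative on $[0,1]$.

*Case $t<0$.* Here $|\rho-t|^q\ge\rho^q+|t|^q$, so the left side of (11) is at most $-k^{q-1}|t|^q$. Write $t=-x/k$ with $0<x\le k$. Multiply by $k$ and use $\mu(k+1)=q-1$. It remains to show

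$$x^q-1-q(x-1)\ge\mu(x-1)^2.\tag{12}$$

Since $x^{q-1}\ge1+(q-1)\ln x$, the left side of (12) is at least $(q-1)\phi(x)$, where $\phi(x)=x\ln x-x+1$.

For $x\le1$, we have $\phi''\ge1$ and $\phi(1)=\phi'(1)=0$, so $\phi(x)\ge(x-1)^2/2$. For $1\le x\le k$, the inequality $\ln x\ge2(x-1)/(x+1)$ gives $\phi(x)\ge(x-1)^2/(x+1)$. In both ranges $\phi(x)\ge(x-1)^2/(k+1)$, which proves (12). ∎

**Lemma 7.** *For every $y\in\mathbb R^n$, every minimizer $u$ of $W_y$ on $V$ satisfies $\mathrm{cost}(u,y)\le(k+1)^{q-1}\mathrm{opt}(y)$.*

*Proof.* Let $u+v$ attain $\mathrm{opt}(y)$. We may assume $v\neq0$, and write $v_i=\langle a_i,\beta\rangle$ with $\beta\neq0$. Take $s$ from (10), and put

$$\pi_i=\|a_i\|^q,\qquad t_i=\frac{v_i}{\|a_i\|\|\beta\|}\in[-1,1],\qquad\rho_i=\frac{y_i-u_i}{\|a_i\|\|\beta\|}.$$

The trace of (5), the quadratic form of (5) at $\beta$, and (10) give respectively

$$\sum_i\pi_i=k,\qquad\sum_i\pi_it_i^2=1,\qquad\sum_i\pi_is_it_i=0.$$

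Apply (11) to $(\rho_i,s_i,t_i)$, multiply by $\pi_i\|\beta\|^q$, and sum over $i$. The right side sums to zero, leaving

$$\Big(\frac k{k+1}\Big)^{q-1}\mathrm{cost}(u,y)-k^{q-1}\mathrm{opt}(y)\le0.\qquad∎$$

### F.2 Proof of Part (a)

The ratio is Lemma 7. Group strategyproofness of weighted absolute deviations is known [DFP10, CPPS18]. We include a proof for our tie-breaking rule.

For $\lambda>0$, let $u^\lambda$ minimize $W_y(u)+\frac\lambda2\|u\|^2$ on $V$. Comparison with $f(y)$ gives $\|u^\lambda\|\le\|f(y)\|$. Optimality gives $s\in S(y-u^\lambda)$ with

$$\sum_iw_is_ix_i=\lambda X^\top u^\lambda.\tag{13}$$

For small $\lambda$, Lemma 5 shows that $u^\lambda$ minimizes $W_y$. Hence $u^\lambda=f(y)$.

Suppose reports $y'$ change the outcome from $u=f(y)$ to $u'=f(y')\ne u$. Choose $\lambda$ small enough for both profiles, with corresponding vectors $s$ and $s'$. Subtract the two instances of (13), and take the inner product with the coefficient vector of $u'-u$:

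$$\sum_iw_i(s_i'-s_i)(u_i'-u_i)=\lambda\|u'-u\|^2>0.$$

Some term is positive. Say $u_i'>u_i$ and $s_i'>s_i$; the other case is symmetric. Then $s_i<1$ and $s_i'>-1$, so

$$y_i\le u_i<u_i'\le y_i'.$$

Agent $i$ lied and is strictly worse off. ∎

### F.3 Proof of Part (b)

Fix $\eta>0$ and let $\psi(t)=t/\sqrt{\delta^2+t^2}$. Choose $\delta$ so small that

$$(1-\psi(\eta))\sum_iw_i\|x_i\|\le\gamma.$$

Let $z$ be an equilibrium with outcome $u$, and put $\tilde s_i=\psi(z_i+\eta(2z_i-1)-u_i)$. By (2), $\sum_iw_i\tilde s_ix_i=0$.

Set $y_i'=u_i$ if $i$ is honest and $|y_i-u_i|\le2\eta$. Set $y_i'=y_i$ otherwise.

Suppose $y_i'>u_i$. If $i$ is strategic, then $z_i=1$ and $u_i<1$. If $i$ is honest, then $z_i-u_i>2\eta$. In both cases $\tilde s_i\ge\psi(\eta)$. Symmetrically, $y_i'<u_i$ implies $\tilde s_i\le-\psi(\eta)$.

Round these coordinates of $\tilde s$ to $\pm1$. This produces $s\in S(y'-u)$ with $\|\sum_iw_is_ix_i\|\le\gamma$. By Lemma 5, $u$ minimizes $W_{y'}$.

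If all agents are strategic, then $y'=y$, and Lemma 7 bounds the price of anarchy.

In general, $\|y-y'\|_q\le2\eta n^{1/q}$. With $C=(k+1)^{1-1/q}$, Lemma 7 and the triangle inequality give

$$\|y-u\|_q\le C\,\mathrm{opt}(y)^{1/q}+2(C+1)\eta n^{1/q}.$$

Since $\mathrm{opt}(y)\le n$, taking $q$-th powers proves the additive bound once $\eta$ is small enough in terms of $n,k,q$ and $\varepsilon$. ∎

### F.4 Proof of Part (c)

For $q=2$, the matrix with rows $a_i$ has orthonormal columns that span $V$. Thus $w_i\le1$ and $\sum_iw_i^2=k$. If $\Pi$ is the orthogonal projection onto $V$, then

$$\|\Pi r\|=\Big\|\sum_ir_ia_i\Big\|\le\sum_iw_i|r_i|\qquad\text{for all }r\in\mathbb R^n.\tag{14}$$

*Accuracy of the equilibrium.* The loss (6) is within $2\eta w_i$ of $w_i|z-s|$. Since $y_i\in Z_i$,

$$\max_{\zeta\in Z_i}\big(|\zeta-s|-|\zeta-y_i|\big)=|y_i-s|.$$

Hence $|P-W_y|\le4\eta n$ on $V$. By (14), Theorem 1 and Cauchy–Schwarz,

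$$\|\Pi y-u^\star\|\le W_y(u^\star)\le W_y(\Pi y)+8\eta n\le\sqrt{k\,\mathrm{opt}(y)}+\varepsilon/2.$$

*Speed.* Comparing the training objective at $u(z)$ and at $0$ gives

$$\sum_iw_i|u_i(z)|\le n\big(\delta+2(1+\eta)\big)\le3n.$$

By (14), all predictions lie in $I=[-3n,3n]$. The argument $t$ of $\psi$ then satisfies $\sqrt{\delta^2+t^2}\le5n$, so $\psi'(t)\ge\delta^2/(5n)^3$.

Lemma 3 therefore applies with $b_i=w_i$, $\sigma=2$, $\Lambda=2$ and $\kappa=\delta^2/(250n^3)$. By (14) and Cauchy–Schwarz, $\|v\|\le\sqrt n\,\|v\|_b$ for $v\in V$. So $\|u(z^t)-u^\star\|\le\varepsilon/2$ after $\mathrm{poly}(n,1/\varepsilon)$ rounds.

The claim follows from the identity $\mathrm{cost}(u,y)=\mathrm{opt}(y)+\|\Pi y-u\|^2$ for $u\in V$. ∎

## G Proof of Theorem 5

### G.1 The Instance

Choose $c\in\{-1,1,2\}^{k+1}$ with $\sum_jc_j=0$. For odd $k$, alternate $1$ and $-1$. For even $k$, begin with $2,-1,-1$ and then alternate.

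The hyperplane $c^\perp$ contains the all-ones vector. Take a basis matrix for $c^\perp$ with that vector as its first column. Form $k+1$ groups of agents. Group $j$ has $m_j=\lceil m|c_j|^q\rceil$ members, whose features are all equal to row $j$ of this matrix.

Put $h_j=m_j/|c_j|^q$, and take $m$ so large that $\min_jh_j\ge\theta\max_jh_j$. For $q=2$, the choice $m=1$ gives $h_j=1$ for all $j$, and $n\le k+4$.

We use only labels that are constant on groups, and we index labels and predictions by groups. The feasible predictions are then $c^\perp$. The residuals $\langle c,y\rangle/((k+1)c_j)$ correspond to a feasible prediction, so

$$\mathrm{opt}(y)\le(k+1)^{1-q}\,|\langle c,y\rangle|^q\max_jh_j.$$

If $\langle c,y\rangle\neq0$, then $\mathrm{opt}(y)>0$. Also, $\mathrm{cost}(u,y)\ge h_j|c_j(y_j-u_j)|^q$ for every $j$. Consequently, when $\langle c,y\rangle\ne0$, every outcome that is not bad satisfies

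$$|c_j(y_j-u_j)|<|\langle c,y\rangle|\qquad\text{for all }j.\tag{15}$$

### G.2 Proof of Part (a)

Suppose no equilibrium outcome is bad. Take $y=\frac12\mathbf 1+e_1/(8c_1)$, so that $\langle c,y\rangle=1/8$. Fix an equilibrium for $y$, with outcome $u$. By (15), $u\in[0,1]^{k+1}$. Since $y\notin c^\perp$, some group $j$ has $u_j\ne y_j$.

Define $y_j'=y_j$, and $y_l'=u_l$ for $l\ne j$. The same messages form an equilibrium for $y'$. Indeed, the preferences of group $j$ are unchanged, and every other agent receives its peak. But

$$\langle c,y'\rangle=c_j(y_j'-u_j)\ne0,$$

which contradicts (15) for $y'$. ∎

### G.3 Proof of Part (b)

Let $F$ be a strategyproof rule that never returns a bad outcome.

*Each group behaves as one agent.* Let $y'$ differ from $y$ only in group $j$. Give all members of that group the same single-peaked preference, with peak $y_j$. Change their reports from $y_j$ to $y_j'$ one at a time. They share one prediction, and no change improves it for the agent who makes it. So $F_j(y)$ is weakly preferred to $F_j(y')$.

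If $F_j(y)<y_j$, then any given larger prediction is strictly preferred to $F_j(y)$ under some single-peaked preference with peak $y_j$. The same holds on the other side. Therefore

$$F_j(y)<y_j\ \Rightarrow\ F_j(y')\le F_j(y),\qquad F_j(y)>y_j\ \Rightarrow\ F_j(y')\ge F_j(y).\tag{16}$$

*A lattice of labels.* For $\zeta\in\mathbb Z^{k+1}$, put

$$y_j(\zeta)=\frac12+\frac{\tau\zeta_j}{c_j},\qquad r_j(\zeta)=\frac{c_j}{\tau}\big(y_j(\zeta)-F_j(y(\zeta))\big).$$

We use finitely many $\zeta$, and take $\tau>0$ small enough that all their labels lie in $[0,1]$. Since $F$ takes values in $c^\perp$, we have $\sum_jr_j(\zeta)=\sum_j\zeta_j$.

Suppose $r_j(\zeta)>0$ or $r_j(\zeta+e_j)<0$. For either sign of $c_j$, (16) gives

$$c_jF_j(y(\zeta+e_j))\le c_jF_j(y(\zeta)),$$

and so $r_j(\zeta+e_j)-r_j(\zeta)\ge1$. In the remaining case, $r_j(\zeta)\le0\le r_j(\zeta+e_j)$. Thus, in all cases,

$$r_j(\zeta+e_j)-r_j(\zeta)\ge\mathbf 1\{r_j(\zeta)>0\}.\tag{17}$$

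*Counting.* Let $T=4k+1$. For $l\in\{1,2\}$, define

$$Q_l=\Big\{\zeta\in\mathbb Z^{k+1}:\ \sum_j\zeta_j=l,\ \ 0\le\zeta_j<T\text{ for }j\le k\Big\}.$$

Each set has $T^k$ points.

At a point of $Q_1$, the residuals $r_j$ sum to $1$, and each is less than $1$ by (15). So at least two of them are positive. Summing (17) over $j$ and $\zeta\in Q_1$ gives

$$\sum_j\sum_{\zeta\in Q_1+e_j}r_j(\zeta)\ge2T^k+\sum_{\zeta\in Q_1}\sum_jr_j(\zeta)=3T^k.$$

On the other hand, $Q_1+e_{k+1}=Q_2$. For $j\le k$, the symmetric difference of $Q_1+e_j$ and $Q_2$ has $2T^{k-1}$ points. All these points have coordinate sum $2$, so $|r_j|<2$ there by (15). Hence

$$\sum_j\sum_{\zeta\in Q_1+e_j}r_j(\zeta)\le\sum_{\zeta\in Q_2}\sum_jr_j(\zeta)+4kT^{k-1}=2T^k+4kT^{k-1}.$$

The two bounds give $T\le4k$, a contradiction. ∎
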